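# Learning-Based Control of Resettable Markovian Switching Systems with Exact State-Conditional Chance Constraints and Optimal Average Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chance constraints that must hold conditionally on the current state, at every time and for every transition kernel, while the kernel is learned from the closed-loop trajectory alone. The state may record the data, and confidence sets then fail to give this guarantee. We determine the optimal average cost for plants that have a robust backup input, a reset maneuver and a bounded cost of changing the initial state. These include all affine plants with Lipschitz costs and compact, convex, strictly robustly feasible constraints. The relations among the uncontrollable mode maps attach an ambiguity set $\mathcal A(Q)$ to each kernel $Q$ with positive entries. From a generic initial state, every controller that meets the constraints is, under $Q$, distributionally robust over $\mathcal A(Q)$ at all times. Conversely, one randomized controller meets the constraints exactly and attains the resulting $T$-step cost up to $o(T)$ for every positive $Q$, and up to $O(\sqrt T)$ for almost every $Q$. For controllable affine plants this is the cost achievable with a known kernel. For generic uncontrollable dynamics, data never relax the constraints. Whether the known-kernel cost is attainable is undecidable.

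## I. Introduction

Chance constraints let a controller trade a small, prescribed risk for performance. In predictive control they are often imposed conditionally on the current state [3], so that low risk in one operating region cannot pay for high risk in another. When the disturbance law is unknown, one would like to meet such constraints from the first step on, while learning to perform as well as if the law were known.

Schuurmans and Patrinos [1] pose this problem for Markovian switching systems; see also [2]. They build ambiguity sets that contain the true transition probabilities with probability $1-\beta$, tighten the risk level to absorb $\beta$, and conclude that the conditional constraints hold in closed loop. They leave the trade-off between the two levels open.

There is, however, a more basic difficulty. The state is driven by the modes from which the controller learns, and by inputs computed from them. Given the state, a confidence set can be wrong with probability one. Example II.5 shows that the conditional guarantee of [1] fails for this reason. This raises the question whether any controller reaches the goal of [1], and what can be reached otherwise.

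To our knowledge, other work does not answer it. Scenario model predictive control (MPC) draws fresh samples at each step [4]. Adaptive MPC [5] and the recent $\tilde O(\sqrt T)$ regret bounds for constrained linear-quadratic control [6], [7] either average over the state or set aside an event on which the data mislead. Saligrama [8] proves linear regret when safety prevents informative experiments, whereas here the data arrive regardless of the inputs. The impossibility of conditional prediction [9] concerns nonparametric models, whereas our model has finitely many parameters.

This paper makes three contributions. (i) We identify, for generic initial states, the ambiguity that no amount of closed-loop data removes (Proposition IV.2). (ii) For resettable plants, in the sense of Assumption II.3, we construct a controller that satisfies the conditional constraints exactly and asymptotically pays for this ambiguity only (Theorem IV.4). (iii) We show that all strictly feasible convex affine plants are resettable. The controllable ones reach the known-kernel cost at every positive kernel with regret $O(\sqrt T)$, which is the best locally uniform order. For the whole affine class, attainability of that cost is undecidable (Corollary IV.5, Proposition IV.6).

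Several ideas are borrowed. Conditioning on what has been revealed, and randomizing to preserve information, come from selective inference [10], [11]. Exchanging blocks of a path while fixing a statistic follows [12], [13]. The reuse of held-out data through insensitive random decisions, analyzed through the posterior of the data, follows [14], [15]. Overriding a proposed input by a backup is the principle of safety filters [16].

### A. Notation

Let $W=\{1,\dots,d\}$ with $d\ge2$. We write $\mathcal P$ for the transition kernels on $W$ and $\mathcal P_+$ for those with positive entries. For matrices, $\|\cdot\|$ is the largest absolute row sum, and $\langle\cdot,\cdot\rangle$ and $\log$ act entrywise. We put $\operatorname{ex}(\mathcal B',\mathcal B)=\sup_{P\in\mathcal B'}\operatorname{dist}(P,\mathcal B)$ and $\operatorname{osc}V=\sup V-\inf V$.

A *path* of length $t$ is a sequence $\omega=(\omega_0,\dots,\omega_t)$ in $W$. Its matrix of transition counts is $N(\omega)$, and $P(\omega)=\prod_{s<t}P_{\omega_s\omega_{s+1}}$.

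## II. Problem statement

Consider the system
$$x_{t+1}=f(x_t,u_t,w_{t+1}),$$
where $(w_t)$ is an observed Markov chain on $W$ with unknown kernel, and $(x_0,w_0)$ is given. The state must stay in a closed set $X\subseteq\mathbb R^{n_x}$ and the input in a compact set $U\subset\mathbb R^{n_u}$. The admissible inputs are therefore
$$U(x)=\{u\in U: f(x,u,v)\in X\ \text{for all }v\in W\}.$$

We are also given a stage cost $\ell:X\times U\times W\to[0,1]$ and finitely many constraint functions $g_i(x,u,w,v)$ with levels $\alpha_i\in(0,1)$. The functions $f,\ell,g_i$ are continuous. Put $\underline\alpha=\min_i\alpha_i$ and
$$r_i(x,u,w;P)=\sum_v P_{wv}\,\mathbf 1\{g_i(x,u,w,v)>0\}.$$
An input $u\in U(x)$ is *robust* at $(x,w)$ if $g_i(x,u,w,v)\le0$ for all $i,v$.

A *controller* selects $u_t\in U(x_t)$ as a Borel function of $w_0,\dots,w_t$ and an independent random seed. It has no other information about the kernel. Its cost under a kernel $Q$ is
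$$J_T(Q)=\mathbb E_Q\sum_{t<T}\ell(x_t,u_t,w_t).$$

**Definition II.1 (Safety).** A controller is *safe* if, for all $P\in\mathcal P$ and all $t,i$,
$$\mathbb P_P[g_i(x_t,u_t,w_t,w_{t+1})>0\mid x_t,w_t]\le\alpha_i\quad\text{almost surely.}$$

This is the closed-loop requirement of [1]. Equivalently,
$$\mathbb E_P\big[\varphi(x_t,w_t)\,(r_i(x_t,u_t,w_t;P)-\alpha_i)\big]\le0\tag{1}$$
for all bounded Borel $\varphi\ge0$. The left side is a polynomial in $P$, so it suffices to check $P\in\mathcal P_+$.

**Definition II.2 (Distributionally robust value).** For nonempty $\mathcal B\subseteq\mathcal P$, let $\Pi_{\mathcal B}(x,w)$ be the set of probability measures $\pi$ on $U(x)$ such that
$$\int r_i(x,u,w;P)\,\pi(du)\le\alpha_i\quad\text{for all }i\text{ and all }P\in\mathcal B.$$
Set $V_0^{Q,\mathcal B}=0$ and
$$V_j^{Q,\mathcal B}(x,w)=\min_{\pi\in\Pi_{\mathcal B}(x,w)}\int\Big[\ell(x,u,w)+\sum_vQ_{wv}V_{j-1}^{Q,\mathcal B}(f(x,u,v),v)\Big]\pi(du).\tag{2}$$

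The choice $\mathcal B=\{Q\}$ gives the optimal cost with a known kernel and randomized inputs. The choice $\mathcal B=\mathcal P$ treats the constraints without any distributional information.

The sets $\Pi_{\mathcal B}(x,w)$ are nonempty under the next assumption. Their graph is closed, since indicators of open sets are lower semicontinuous. By induction, $V_j^{Q,\mathcal B}$ is lower semicontinuous and (2) has a Borel minimizer [17, Props. 7.31, 7.33].

**Assumption II.3 (Resettable plant).** There are a Borel map $\eta$ from $X$ to a Euclidean space $Y$, possibly $Y=\{0\}$, and maps $h_v:Y\to Y$ with
$$\eta(f(x,u,v))=h_v(\eta(x))\quad\text{for }u\in U(x).$$
Moreover:

1. *(Backup.)* A Borel feedback $\kappa(x,w)$ is robust on $X\times W$.
2. *(Reset.)* There are a word $\sigma\in W^H$, a map $\chi$, and an $H$-step Borel policy that uses only robust inputs. If the policy starts from any $(x,w)$ and the next $H$ modes spell $\sigma$, the final state is $\chi(\eta(x),w)$.
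3. *(Bounded recovery cost.)* For some $C_0$ and all $j,Q,\mathcal B,x,x',w$,
$$|V_j^{Q,\mathcal B}(x,w)-V_j^{Q,\mathcal B}(x',w)|\le C_0.$$

Thus $y_t=\eta(x_t)$ is a part of the state that the input cannot affect, and the rest can be erased at bounded cost. The assumption is in force throughout. For affine plants it follows from strict feasibility, with no controllability or invertibility hypothesis.

**Proposition II.4 (Affine plants).** *Let $f(x,u,v)=A_vx+B_vu+c_v$. Let $X,U$ be convex and compact, the $g_i$ convex in $(x,u)$, and $\ell$ Lipschitz. Suppose that for each $(x,w)\in X\times W$ some $u\in\operatorname{int}U$ satisfies*
$$f(x,u,v)\in\operatorname{int}X,\qquad g_i(x,u,w,v)<0\qquad\text{for all }i,v.$$
*Let $\mathcal R$ be the smallest subspace that contains the ranges of all $B_v$ and is invariant under all $A_v$. Then Assumption II.3 holds with $\eta$ the quotient map onto $\mathbb R^{n_x}/\mathcal R$.*

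*Proof.* See the Appendix. ∎

We call such a plant *controllable* if $\mathcal R=\mathbb R^{n_x}$.

**Example II.5 (A counter defeats confidence sets).** Several examples use the data
$$U=[-1,1],\qquad \ell=\frac{1-u}2,\qquad g=\begin{cases}u,&v=2,\\-1,&v\ne2,\end{cases}\tag{3}$$
with level $\alpha$ and with $U(x)=U$. The least stage cost over $\Pi_{\mathcal B}(x,w)$ is then
$$\tfrac12\max\{0,\,1-\alpha/\bar p\},\qquad \bar p=\sup_{P\in\mathcal B}P_{w2}.\tag{4}$$

Take $d=2$, $X=\mathbb Z$, $w_0=1$ and $x_{t+1}=x_t+\mathbf 1\{w_{t+1}=2\}$. Assumption II.3 holds with $\eta(x)=x$.

Run the scheme of [1] with horizon one, no terminal cost or constraint, $\ell_1$ ambiguity sets and $\beta_t=\frac\alpha2(1+t)^{-2}$. Its risk level is $\hat\alpha_t=(\alpha-\beta_t)/(1-\beta_t)$. Its average value-at-risk constraint admits $u=1$ once the ambiguity set lies in $\{p:p_2\le\hat\alpha_t/2\}$. On the path $w_0=\dots=w_t=1$ this happens for all large $t$, and the scheme applies $u_t=1$.

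The event $\{x_t=x_0\}$ is exactly this path. Hence, for every $P\in\mathcal P_+$,
$$\mathbb P_P[g>0\mid x_t=x_0,\ w_t=1]=P_{12},$$
which can be arbitrarily close to one.

This contradicts the corollary in [1, Sec. IV-B]. The argument in [1, Sec. III-A] uses the unconditional coverage probability where coverage given the state is needed. Its bound on the unconditional violation probability is unaffected.

## III. Data-driven predictive control

### A. Twins and residual ambiguity

For a path $\omega$ of length $t$, put $h_\omega=h_{\omega_t}\circ\dots\circ h_{\omega_1}$.

**Definition III.1 (Residual ambiguity).** Two paths $\omega,\tilde\omega$ are *twins* if they have the same length, first mode and last mode, and $h_\omega=h_{\tilde\omega}$. For $Q\in\mathcal P_+$, the set $\mathcal A(Q)$ consists of the limits of sequences $P^k\in\mathcal P_+$ such that
$$\frac{P^k(\omega)}{P^k(\tilde\omega)}\to\frac{Q(\omega)}{Q(\tilde\omega)}\quad\text{for all twins }\omega,\tilde\omega .$$

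The choice between two twins leaves no trace in later values of $y_t$. The set $\mathcal A(Q)$ contains the kernels that these choices cannot distinguish from $Q$.

Let $m$ be the dimension of the span of the differences $N(\omega)-N(\tilde\omega)$ over all twins. Fix twins $(\omega^a,\tilde\omega^a)$, $a=1,\dots,m$, whose differences $D_a$ form a basis. Appending the same modes to both members of a pair, we may assume that they all have one length $n_0$. Define
$$\mu_a(P)=\frac{P(\omega^a)}{P(\omega^a)+P(\tilde\omega^a)}=\frac1{1+e^{-\langle D_a,\log P\rangle}}.$$

Let $\Gamma\subset\mathcal P\times[0,1]^m$ be the closure of the graph of $\mu$, and put $\Phi(z)=\{P:(P,z)\in\Gamma\}$. Then $\mathcal A(Q)=\Phi(\mu(Q))$. We call $Q$ *regular* if $\Phi$ is Lipschitz near $\mu(Q)$ in the Hausdorff distance.

**Lemma III.2.** *Let $Q\in\mathcal P_+$.*

1. *We have $m\le d^2-d$, and $\mathcal A(Q)\cap\mathcal P_+$ is a manifold of dimension $d^2-d-m$.*
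2. *If $m=d^2-d$, then $\mathcal A(Q)=\{Q\}$. If $m=0$, then $\mathcal A(Q)=\mathcal P$. In both cases $Q$ is regular.*
3. *If some $h_\omega$ is constant, then $m=d^2-d$.*
4. *Lebesgue-almost every kernel is regular.*

*Proof.* Let $\mathcal Z$ be the $d$-dimensional space of matrices of the form $(c+z_v-z_w)_{w,v}$. Every twin difference is orthogonal to $\mathcal Z$.

The map $P\mapsto\log P+\mathcal Z$ is a diffeomorphism from $\mathcal P_+$ onto $\mathbb R^{d\times d}/\mathcal Z$. Indeed, its inverse sends the class of $\Theta$ to $P_{wv}=e^{\Theta_{wv}}z_v/(\lambda z_w)$, where $(\lambda,z)$ is the Perron eigenpair of $(e^{\Theta_{wv}})$. This pair is unique up to scaling of $z$ and depends smoothly on $\Theta$. Therefore $\mu$ is a submersion onto $(0,1)^m$, and a diffeomorphism if $m=d^2-d$. This proves 1 and 2.

If $h_\omega$ is constant, then $(w,v,1)$ and $(w,1,1)$, each followed by $\omega_1,\dots,\omega_t$, are twins. A matrix $\Theta$ orthogonal to all twin differences thus satisfies $\Theta_{wv}=\Theta_{11}+\Theta_{w1}-\Theta_{v1}$, and so lies in $\mathcal Z$. This proves 3.

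A semialgebraic set-valued map with nonempty, closed, uniformly bounded values is locally Lipschitz outside a lower-dimensional subset of its domain [18]. This applies to $\Phi$ on $(0,1)^m$, because $\mu$ is rational. The preimage of the exceptional set under the submersion $\mu$ is a null set, which proves 4. ∎

**Example III.3 (Partial learning).** Use (3) with $d=3$ and the counter $x_{t+1}=x_t+\mathbf 1\{w_{t+1}=3\}$. Let all rows of $Q$ equal $(q_1,q_2,q_3)$.

The paths $(w,1,v)$ and $(w,2,v)$ are twins. Summing over $v$ shows that $P^k_{w1}/P^k_{w2}\to q_1/q_2$ in Definition III.1. Conversely, twins visit mode 3 equally often, so every positive kernel with identical rows and this ratio lies in $\mathcal A(Q)$. Thus (4) applies to $\mathcal A(Q)$ with
$$\bar p=\frac{q_2}{q_1+q_2}.$$
This lies strictly between the known-kernel value $q_2$ and the data-free value $1$.

### B. The filtered controller

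The controller estimates the kernel from one half of its data and checks its proposals against twin choices in the other half. Its own decisions leak those choices into the state, so it accounts for the leak and resets periodically.

Epoch $k$ starts at $t_k=2k^2$ and has length $L=4k+2$. Epoch $0$ uses the backup. For $k\ge1$ and $m\ge1$, the controller proceeds as follows.

**Step 1 (Estimate).** From the counts $N$ of the first $k^2$ transitions, form
$$\theta_{wv}=\frac{N_{wv}+1}{\sum_{v'}N_{wv'}+d}.$$
Choose a set $\mathcal B$ and a gain $K\ge1$ such that
$$\min\{1,\operatorname{dist}(P,\mathcal B)/\underline\alpha\}\le K\|\mu(P)-\mu(\theta)\|_1\quad\text{for all }P\in\mathcal P_+.\tag{5}$$
If (5) holds for $\mathcal B=\mathcal A(\theta)$ and some $K\in[1,k^{1/4}]$, take this set and the least such $K$. Otherwise take
$$K=k^{1/4},\qquad\mathcal B=\{P\in\mathcal P_+:\|\mu(P)-\mu(\theta)\|_1\le1/K\},$$
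which also satisfies (5).

**Step 2 (Hold out).** Cut the path between times $k^2$ and $2k^2$ into consecutive blocks of $n_0$ transitions, ignoring any remainder. Label the blocks $1,\dots,m$ cyclically. A block with label $a$ yields the bit $1$ if it equals $\omega^a$, the bit $0$ if it equals $\tilde\omega^a$, and nothing otherwise.

Let $n$ be the smallest number of bits obtained for a label. Keep the first $n$ bits of each label, and let $\hat\mu\in[0,1]^m$ be their averages. Define
$$\psi(z)=\min\{1-\underline\alpha,\ K\|z-\mu(\theta)\|_1\},\qquad
\delta(j)=mK\left(\sqrt{\frac{j+1}n}+\frac{KL}{\underline\alpha n}\right).$$
If $n=0$ or $\delta(L)>\underline\alpha/2$, use the backup for the whole epoch.

**Step 3 (Reset).** Run the reset policy in consecutive slots of $H$ steps, until the modes of a slot spell $\sigma$ or the epoch ends.

**Step 4 (Propose and veto).** At each remaining time $t$, draw a proposal from the minimizer of (2) for $V^{\theta,\mathcal B}_{t_{k+1}-t}(x_t,w_t)$. Independently, veto it with probability
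$$p_t=\psi(\hat\mu)+\delta(M_t),\tag{6}$$
where $M_t$ counts the earlier vetoes in this epoch. Apply $\kappa(x_t,w_t)$ if the proposal is vetoed, and the proposal otherwise. Note that $p_t\le1-\underline\alpha/2$.

If $m=0$, take $\mathcal B=\mathcal P$ and $K=1$, omit Step 2, and never veto.

## IV. Theoretical analysis

### A. Dynamic programming

For $Q\in\mathcal P_+$, let $q=\min_{w,v}Q_{wv}$ and $S_Q=C_0+1/q$.

**Lemma IV.1.** *Write $V_j=V_j^{Q,\mathcal B}$, and let $G_j(x,u,w)$ be the bracket in (2), for $u\in U(x)$. Then:*

1. *$\operatorname{osc}V_j\le\operatorname{osc}G_j\le S_Q$.*
2. *$V_{i+j}\ge V_i+\inf V_j\ge V_i$.*
3. *For every kernel $\theta$ and nonempty $\mathcal B'\subseteq\mathcal P$,*
$$V_j^{\theta,\mathcal B'}\le V_j+jS_Q\big(\|\theta-Q\|+\operatorname{ex}(\mathcal B',\mathcal B)/\underline\alpha\big).$$

*Proof.* Every row of $Q$ gives mode 1 mass at least $q$. Hence
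$$\operatorname{osc}G_j\le1+qC_0+(1-q)\operatorname{osc}V_{j-1},$$
and 1 follows by induction. Claim 2 holds because the Bellman operator is monotone, commutes with adding constants, and preserves nonnegativity.

For 3, let $\varepsilon=\operatorname{ex}(\mathcal B',\mathcal B)$ and let $\pi$ be optimal for $V_j(x,w)$. Under any kernel in $\mathcal B'$, its $i$th risk is at most $\alpha_i+\varepsilon$. Mixing in the backup with weight $\varepsilon/(\underline\alpha+\varepsilon)$ therefore gives an element of $\Pi_{\mathcal B'}(x,w)$. By 1, this raises the objective by at most $S_Q\varepsilon/\underline\alpha$. Replacing $Q_{w\cdot}$ by $\theta_{w\cdot}$ raises it by at most $S_Q\|\theta-Q\|$. Induction on $j$ finishes the proof. ∎

### B. Constraint satisfaction and recursive feasibility

Call $x_0$ *generic* if, for paths of equal length, $h_\omega(y_0)=h_{\omega'}(y_0)$ implies $h_\omega=h_{\omega'}$. For affine plants this excludes only a countable union of proper affine subspaces. For the counters above, every $x_0$ is generic.

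**Proposition IV.2 (Safe controllers are distributionally robust).** *Let $x_0$ be generic and $Q\in\mathcal P_+$. For every safe controller and every $t$, the conditional law of $u_t$ given $(x_t,w_t)$ under $\mathbb P_Q$ belongs almost surely to $\Pi_{\mathcal A(Q)}(x_t,w_t)$.*

*Proof.* Let $P\in\mathcal A(Q)$, and let $P^k\to P$ as in Definition III.1. Partition the paths of length $t$ from $w_0$ according to the value of $(y_t,w_t)$. By genericity, any two paths in a class $\mathcal C$ are twins. Hence
$$\mathbb P_{P^k}[\omega\mid\mathcal C]\to\mathbb P_Q[\omega\mid\mathcal C]\quad\text{for }\omega\in\mathcal C.$$

The indicator of $\mathcal C$ is a function of $(x_t,w_t)$. Applying (1) to $\varphi\mathbf 1_{\mathcal C}$ and dividing by $\mathbb P_{P^k}[\mathcal C]$ gives
$$\sum_{\omega\in\mathcal C}\mathbb P_{P^k}[\omega\mid\mathcal C]\;\mathbb E\big[\varphi(x_t,w_t)(r_i(x_t,u_t,w_t;P^k)-\alpha_i)\mid\omega\big]\le0 .$$
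The inner expectation is over the seed only. Let $k\to\infty$, multiply by $\mathbb P_Q[\mathcal C]$ and sum over the classes. Since $\varphi$ is arbitrary,
$$\mathbb E_Q[r_i(x_t,u_t,w_t;P)\mid x_t,w_t]\le\alpha_i\quad\text{almost surely.}$$
This holds simultaneously on a countable dense subset of $\mathcal A(Q)$, and then on all of it by continuity in $P$. ∎

**Proposition IV.3 (Exact safety).** *From every $(x_0,w_0)\in X\times W$, the filtered controller is defined at all times, keeps $x_t\in X$, and is safe.*

*Proof.* All its inputs lie in $U(x_t)$, and the backup makes (2) feasible throughout $X$. If $m=0$, safety is immediate. Otherwise fix $P\in\mathcal P_+$ and a time $t$ in epoch $k$. Call $t$ *active* if Step 4 is executed at $t$. At inactive times the input is robust.

*What the state reveals.* Let $b\in\{0,1\}^{mn}$ be the kept bits. Form the *masked path* from $w_0,\dots,w_t$ by overwriting each kept block of label $a$ with $\omega^a$. Twins have the same endpoints, so this changes no other block.

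The masked path determines $\theta,\mathcal B,K,n$, the positions of the kept blocks, and whether $t$ is active. Twins induce the same map, so it also determines $y_s$ for $t_k\le s\le t$. It therefore determines the state at the end of a successful reset.

Let $\mathcal H_t$ be generated by the masked path and by the proposals and veto decisions of this epoch before time $t$. If $t$ is active, then $x_t$ is determined by $\mathcal H_t$. We work on this event until the last line of the proof.

*The posterior of the bits.* The paths with a given mask correspond bijectively to the values of $b$, and their probabilities factor over the blocks. Given the mask, the bits are thus independent, and those of label $a$ have mean $\mu_a(P)$.

The law of each later mode and proposal, given $b$ and the variables of $\mathcal H_t$ that precede it, does not depend on $b$. By Bayes' rule, the law of $b$ given $\mathcal H_t$ is the product law reweighted by
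$$\Lambda(b)=\prod_{s\text{ vetoed}}p_s(b)\prod_{s\text{ not vetoed}}(1-p_s(b)),$$
where $s$ ranges over the earlier active times of the epoch.

Flipping one bit changes each $p_s$ by at most $K/n$. At the $j$th veto we have $p_s\ge K\sqrt{j/n}$, so $\log p_s$ changes by at most $1/\sqrt{jn}$. Also $1-p_s\ge\underline\alpha/2$, so $\log(1-p_s)$ changes by at most $2K/(\underline\alpha n)$. Altogether $\log\Lambda$ changes by at most
$$\lambda=2\sqrt{M_t/n}+\frac{2KL}{\underline\alpha n}.$$

Given $\mathcal H_t$ and all other bits, a bit of label $a$ therefore has log-odds within $\lambda$ of those of $\mu_a(P)$. Its conditional mean is within $\lambda/4$ of $\mu_a(P)$. By averaging, the same holds given $\mathcal H_t$ and only the earlier bits of that label. Subtracting these conditional means leaves martingale differences of variance at most $1/4$. Consequently,
$$\mathbb E_P\big[\|\hat\mu-\mu(P)\|_1\mid\mathcal H_t\big]\le m\Big(\frac\lambda4+\frac1{2\sqrt n}\Big)\le\frac{\delta(M_t)}K .$$
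Since $\psi$ is $K$-Lipschitz, (6) yields
$$\mathbb E_P[p_t\mid\mathcal H_t]\ge\psi_P:=\psi(\mu(P)).$$

*The risk.* Given $\mathcal H_t$ and $b$, the proposal, the veto and $w_{t+1}$ are independent. The proposal law lies in $\Pi_{\mathcal B}(x_t,w_t)$. Hence
$$\mathbb P_P[g_i>0\mid\mathcal H_t]\le(1-\psi_P)\min\{1,\ \alpha_i+\operatorname{dist}(P,\mathcal B)\}.$$
If $\psi_P=1-\underline\alpha$, this is at most $\alpha_i$. Otherwise (5) gives $\operatorname{dist}(P,\mathcal B)\le\underline\alpha\psi_P$, and the bound is at most $\alpha_i(1-\psi_P^2)$.

Multiply by $\varphi(x_t,w_t)\mathbf 1\{t\text{ active}\}$, which is $\mathcal H_t$-measurable, and take expectations. No violation occurs at inactive times, so (1) follows. ∎

The proof does not use optimality of the proposals. It applies to any Borel rule that selects an element of $\Pi_{\mathcal B}(x_t,w_t)$ from $(\theta,t,x_t,w_t)$, such as an MPC law with a fixed horizon.

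### C. Optimality

We can now state the main result. Values without arguments are evaluated at $(x_0,w_0)$.

**Theorem IV.4 (Optimal cost of safe learning).** *Suppose that Assumption II.3 holds.*

1. *If $x_0$ is generic, every safe controller satisfies*
$$J_T(Q)\ge V_T^{Q,\mathcal A(Q)}\quad\text{for all }T\text{ and all }Q\in\mathcal P_+.$$
2. *From every $x_0$, the filtered controller is safe and satisfies*
$$J_T(Q)\le V_T^{Q,\mathcal A(Q)}+o(T)\quad\text{for every }Q\in\mathcal P_+.$$
3. *At every regular $Q$, hence at almost every $Q$, the remainder in 2 is $O(\sqrt T)$, uniformly in a neighborhood of $Q$.*

*Proof.* Write $V_j=V_j^{Q,\mathcal A(Q)}$. Proposition IV.2 and (2) give
$$\mathbb E_Q[\ell(x_t,u_t,w_t)+V_{T-t-1}(x_{t+1},w_{t+1})]\ge\mathbb E_QV_{T-t}(x_t,w_t).$$
Summing over $t<T$ proves 1. Safety is Proposition IV.3. The upper bounds are proved in the Appendix. ∎

For generic $x_0$, one controller is thus optimal in average cost at all positive kernels simultaneously. The ambiguity it must retain depends only on the maps $h_v$, and not on the cost, the constraints or the risk levels.

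**Corollary IV.5 (Affine plants).** *For the plants of Proposition II.4, the following hold.*

1. *If the plant is controllable, or more generally if some $h_\omega$ is constant, the filtered controller is safe and $J_T(Q)\le V_T^{Q,\{Q\}}+O(\sqrt T)$ for every $Q\in\mathcal P_+$.*
2. *Suppose that the plant is not controllable, and that the affine maps $(h_v)$ lie outside a Lebesgue-null set. Then, for almost every $x_0$, every safe controller has $J_T(Q)\ge V_T^{Q,\mathcal P}$ for all $T$ and all $Q\in\mathcal P_+$.*
3. *No algorithm decides, from rational plant data, whether for almost every $x_0$ some safe controller has $J_T(Q)\le V_T^{Q,\{Q\}}+o(T)$ for all $Q\in\mathcal P_+$.*

*Proof.* Claim 1 follows from Lemma III.2 and Theorem IV.4.

For 2, an identity between two distinct compositions of equal length is a polynomial condition on the coefficients of the $h_v$. It fails for $h_v(y)=(y+v\mathbf 1)/d$, by uniqueness of base-$d$ expansions of a fixed length. Outside countably many proper algebraic sets there are therefore no distinct twins, and $m=0$.

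For 3, it is undecidable whether a finite family of $3\times3$ integer matrices $E_1,\dots,E_d$ has a zero product [19]. Given such a family, use (3) with $\alpha=1/2$, $X=[-1,1]^6$ and
$$f(x,u,v)=c\,(E_v\otimes F_v)x,\qquad F_v=\begin{pmatrix}d&v\\0&1\end{pmatrix}.$$
Choose a rational $c>0$ so small that each mode maps $X$ into its interior. If a zero product exists, claim 1 applies.

Otherwise, suppose that $E_\omega\otimes F_\omega=E_{\omega'}\otimes F_{\omega'}$ for two products of equal length. The lower right entries of $F_\omega$ and $F_{\omega'}$ equal one, so $E_\omega=E_{\omega'}\ne0$. Then $F_\omega=F_{\omega'}$, and the two words coincide. Thus $m=0$. By (4), every safe controller pays at least $1/4$ per step from a generic $x_0$. The known-kernel cost is zero whenever $Q_{w2}\le1/2$ for all $w$. ∎

**Proposition IV.6 (The order $\sqrt T$ is sharp).** *Use (3) with $d=2$, $\alpha=1/2$, $X=[-1,1]$ and the controllable dynamics $x_{t+1}=u_t/2$. For every safe controller and every $T\ge1$, some kernel $Q$ with all entries within $1/(4\sqrt T)$ of $1/2$ satisfies*
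$$J_T(Q)\ge V_T^{Q,\{Q\}}+\sqrt T/40.$$

*Proof.* See the Appendix. ∎

**Remark IV.7 (Resets must be affordable).** Let $d=2$, $X=U=\{0,1\}$, $x_0=1$, $x_{t+1}=x_tu_t$, $\ell=1-x$ and $g=xu\,\mathbf 1\{v=2\}$. A backup and a reset exist with constant $\eta$, but the recovery cost is unbounded.

Under the uniform kernel, safety gives $\mathbb P[x_t=1]\le(2\alpha)^t$. Suppose even that $n$ extra transitions are observed in advance. The likelihood ratio of any kernel $Q$ to the uniform one is at most $2^{n+t}$, so
$$\mathbb P_Q[x_t=1]\le2^n(4\alpha)^t.$$
For $\alpha<1/4$, every safe controller therefore shuts the plant down almost surely, even if mode 2 never occurs. The third part of Assumption II.3 cannot simply be dropped.

## V. Conclusions

For resettable Markovian switching systems, generic initial states and positive kernels, we determined the optimal average cost of learning under exact state-conditional chance constraints. It is the value of a distributionally robust problem whose ambiguity set is given by the relations among the uncontrollable mode maps. For controllable affine plants with strictly feasible convex constraints, the safety and performance goals of [1] can both be met. With a single counter in the state, they can be incompatible.

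The lower bound concerns almost-sure conditional constraints and closed-loop data. It does not cover guarantees that hold with high confidence, or controllers with independent offline data. The optimal controller is randomized and uses growing horizons. Its computational cost and its stability properties beyond invariance of $X$ are not addressed here.

## Appendix

### Proof of Proposition II.4

By the definition of $\mathcal R$, the dynamics induce affine maps $h_v$ on the quotient, and these do not involve $u$.

*Backup.* Strict feasibility is an open condition on $(x,u)$. A finite cover of $X$ therefore gives a Borel feedback $\kappa$ and a number $\gamma>0$ with the following property. If $x\in X$ and $(x',u')$ is within distance $\gamma$ of $(x,\kappa(x,w))$, then for all $i,v$,
$$u'\in U,\qquad g_i(x',u',w,v)\le0,\qquad f(x',u',v)+\gamma\mathbb B\subseteq X,\tag{7}$$
where $\mathbb B$ is the closed unit ball.

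*Tracking.* We use the interpolation argument familiar from contractive sets [20]. Let $D$ be the diameter of $X\times U$, and put $\rho=D/(D+\gamma)$. For $\xi,\zeta\in X$, $\nu\in U(\xi)$ and $s\in[0,1]$, set
$$(x,u)=(1-s)(\xi,\nu)+s(\zeta,\kappa(\zeta,w)).\tag{8}$$
By convexity, $u\in U(x)$, and $g_i(x,u,w,v)>0$ implies $g_i(\xi,\nu,w,v)>0$.

Write $\xi^+=f(\xi,\nu,v)$ and $\zeta^+=f(\zeta,\kappa(\zeta,w),v)$. By (7), the point $\zeta'=\zeta^++\frac\gamma D(\zeta^+-\xi^+)$ lies in $X$. Direct substitution gives
$$f(x,u,v)=(1-s\rho)\xi^++s\rho\,\zeta'.\tag{9}$$

*Recovery cost.* Let $C_0=\operatorname{Lip}(\ell)D/(1-\rho)$. We claim that
$$V_j^{Q,\mathcal B}((1-s)\xi+s\zeta,w)\le V_j^{Q,\mathcal B}(\xi,w)+sC_0 .$$
This is trivial for $j=0$. For the induction step, take an optimal law of $\nu$ at $(\xi,w)$. Its image under (8) belongs to $\Pi_{\mathcal B}(x,w)$. By (9) and the induction hypothesis, the objective increases by at most $s\operatorname{Lip}(\ell)D+s\rho C_0=sC_0$. The case $s=1$ gives the required bound.

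*A word that steers $\mathcal R$ to zero.* Compare [21] for related reachability results. For a word $\tau$, let $A_\tau$ be its state transition matrix. Let $\mathcal R_\tau$ be the subspace reachable from zero along $\tau$ by the unconstrained system $e^+=A_ve+B_vu$. The spaces $\mathcal R_\tau$ together span $\mathcal R$.

Let $\mathcal N_\tau=\{e\in\mathcal R:A_\tau e\in\mathcal R_\tau\}$ be the subspace that can be steered to zero along $\tau$. Choose $\sigma_0$ to maximize $\dim\mathcal N_{\sigma_0}$. For any word $\tau$ followed by $\sigma_0$,
$$\mathcal N_{\tau\sigma_0}=\{e\in\mathcal R:A_\tau e\in\mathcal N_{\sigma_0}+\mathcal R_\tau\}.$$
The preimage of a subspace under an endomorphism of $\mathcal R$ has at least the dimension of that subspace. Maximality thus forces $\mathcal R_\tau\subseteq\mathcal N_{\sigma_0}$ for all $\tau$, so $\mathcal N_{\sigma_0}=\mathcal R$. Fix inputs, linear in $e$, that steer each $e\in\mathcal R$ to zero along $\sigma_0$.

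*Reset.* Start a reference state $\xi$ at the point of least norm in $X\cap(x+\mathcal R)$, and let it evolve under $\kappa$. Its trajectory depends on $x$ only through $\eta(x)$.

Track it for $H_1$ steps using (8) and (9), starting with $s=1$ and $\zeta=x$. These inputs are robust. The resulting error $e=x-\xi$ lies in $\mathcal R$ and has norm at most $D\rho^{H_1}$.

Next, as long as the modes follow $\sigma_0$, add to $\kappa(\xi,w)$ the inputs that steer $e$ to zero. After a mismatch, use $\kappa(x,w)$. For a sufficiently large fixed $H_1$, the state-input pair stays within $\gamma$ of $(\xi,\kappa(\xi,w))$ during the correction. All inputs are then robust by (7).

Let $\sigma$ consist of $H_1$ ones followed by $\sigma_0$. Along $\sigma$, the final state equals the reference state, which is a function of $(\eta(x),w)$. ∎

### Proof of the upper bounds in Theorem IV.4

Fix $Q\in\mathcal P_+$. Constants $c,C>0$ may depend on $Q$ and the plant, but not on $k$. If $m=0$, omit all statements about bits and vetoes.

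*Typical epochs.* In the first $k^2$ transitions, the number of departures from each mode dominates a binomial variable with parameters $k^2-1$ and $q$. Also, $N_{wv}-Q_{wv}\sum_{v'}N_{wv'}$ is a martingale with bounded increments. Azuma's inequality gives
$$\mathbb E_Q\|\theta-Q\|\le C/k,\tag{10}$$
and shows that $\theta$ lies outside any fixed neighborhood of $Q$ with probability at most $Ce^{-ck^2}$.

Given the path up to one step before its start, a block yields a bit with probability at least $q^{n_0+1}$. Comparing every second block of each label with independent trials shows that $n\ge ck^2$, except with probability $Ce^{-ck^2}$.

Let $\mathcal E_k$ be the event that $n\ge ck^2$ and $\theta$ lies in a small fixed neighborhood of $Q$. It is determined by the masked path at time $t_k$, and $L\,\mathbb P_Q[\mathcal E_k^c]\le C$. On $\mathcal E_k$,
$$S_\theta\le C,\qquad L^2/n\le C,\qquad\|\mu(\theta)-\mu(Q)\|_1\le C\|\theta-Q\|.$$
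Since $K\le k^{1/4}$, we also have $\delta(L)\le Ck^{-1/4}$. For large $k$, the test in Step 2 is therefore passed on $\mathcal E_k$.

*Vetoes.* Condition on the entire history at time $t_k$, in the event $\mathcal E_k$. Let $\bar M$ be the expected number of vetoes in the epoch. The function $\delta$ is increasing and concave, so
$$\bar M\le L\psi(\hat\mu)+L\delta(\bar M).$$
Bounding $mKL\sqrt{(\bar M+1)/n}$ by $\frac12(\bar M+1)+\frac12m^2K^2L^2/n$ gives
$$\bar M\le1+2L\psi(\hat\mu)+\Big(m^2+\frac{2m}{\underline\alpha}\Big)\frac{K^2L^2}n.\tag{11}$$
Given only the masked path, the bits are independent with means $\mu_a(Q)$. On $\mathcal E_k$ this yields
$$\mathbb E_Q[L\psi(\hat\mu)\mid\text{masked path}]\le CK\big(1+k\|\theta-Q\|\big).\tag{12}$$

*Cost of an epoch.* Each reset attempt succeeds with probability at least $q^H$, so Step 3 has expected cost at most $Hq^{-H}$.

Write $\hat V_j=V_j^{\theta,\mathcal B}$ and $V_j=V_j^{Q,\mathcal A(Q)}$. At an active time $t$, with $j=t_{k+1}-t$, part 1 of Lemma IV.1 gives
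$$\mathbb E_Q[\ell(x_t,u_t,w_t)+\hat V_{j-1}(x_{t+1},w_{t+1})\mid\text{history}]
\le\hat V_j(x_t,w_t)+S_\theta\big(\|\theta-Q\|+p_t\big).$$
Sum over the active times and use $\hat V_j\le\hat V_L$. Given the history at $t_k$, the expected cost of Step 4 is at most
$$\sup\hat V_L+S_\theta\big(L\|\theta-Q\|+\bar M\big).$$
With $\varepsilon_k=\operatorname{ex}(\mathcal B,\mathcal A(Q))$, Lemma IV.1 also gives
$$\sup\hat V_L\le\inf V_L+S_Q+LS_Q\big(\|\theta-Q\|+\varepsilon_k/\underline\alpha\big).$$

Let $\Delta_k$ be the expected cost of epoch $k$ minus $\inf V_L$. Combining these bounds with (11) and (12), we obtain
$$\Delta_k\le C+C\,\mathbb E_Q\Big[\mathbf 1_{\mathcal E_k}\big(K^2+kK\|\theta-Q\|+k\varepsilon_k\big)\Big].\tag{13}$$
By part 2 of Lemma IV.1, the numbers $\inf V_L$ of the completed epochs sum to at most $V_T(x_0,w_0)$. The unfinished epoch costs $O(\sqrt T)$. Hence
$$J_T(Q)-V_T(x_0,w_0)\le\sum_{k:\,t_{k+1}\le T}\Delta_k+O(\sqrt T).\tag{14}$$

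*Arbitrary positive kernels.* For either choice in Step 1, each $P\in\mathcal B$ belongs to $\Phi(z)$ for some $z$ with $\|z-\mu(\theta)\|_1\le k^{-1/4}$. Since $\Gamma$ is compact,
$$\operatorname{ex}(\Phi(z),\Phi(\mu(Q)))\to0\quad\text{as }z\to\mu(Q).$$
Thus $\varepsilon_k\to0$ in probability, and $\varepsilon_k\le2$. By (10) and (13), $\Delta_k\le o(k)$. The right side of (14) is then at most $o(T)$.

*Regular kernels.* Suppose that $\Phi$ is $C_1$-Lipschitz on the ball of radius $2s$ about $\mu(Q)$. Choose the neighborhood defining $\mathcal E_k$ so that $\|\mu(\theta)-\mu(Q)\|_1\le s$.

Then (5) holds for $\mathcal B=\mathcal A(\theta)$ with gain $\max\{1,C_1/\underline\alpha,1/s\}$. Indeed, the Lipschitz bound covers kernels with $\|\mu(P)-\mu(\theta)\|_1\le s$, and the term $1/s$ covers all others.

For large $k$, on $\mathcal E_k$, Step 1 therefore selects $\mathcal A(\theta)$, with $K\le C$ and $\varepsilon_k\le C\|\theta-Q\|$. Now (10) and (13) give $\Delta_k\le C$, and (14) gives the bound $O(\sqrt T)$. The same constants serve for all kernels in a smaller neighborhood of $Q$. ∎

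### Proof of Proposition IV.6

Let $\varepsilon=1/(8\sqrt T)$. For $j=0,1,2$, let $P^{(j)}$ have identical rows with $P^{(j)}_{w2}=\frac12+j\varepsilon$. Put
$$Z_j=\sum_{t<T}\mathbb P_{P^{(j)}}[u_t\le0].$$
Safety under $P^{(1)}$ gives
$$Z_1\ge\frac{T\varepsilon}{1/2+\varepsilon}\ge1.6\,T\varepsilon.$$

Entrywise,
$$(P^{(1)})^2=P^{(0)}P^{(2)}+\varepsilon^2\le(1+8\varepsilon^2)P^{(0)}P^{(2)}.$$
Multiply along paths, then apply the Cauchy–Schwarz inequality over times and paths. This yields
$$Z_1\le e^{1/16}\sqrt{Z_0Z_2}.$$

The controller's cost under $P^{(j)}$ is at least $Z_j/2$. By (4), the known-kernel cost is zero for $j=0$ and at most $2T\varepsilon$ for $j=2$. If both regrets were below $T\varepsilon/5=\sqrt T/40$, then $Z_0\le0.4\,T\varepsilon$ and $Z_2\le4.4\,T\varepsilon$. This would give $Z_1<1.5\,T\varepsilon$, a contradiction. ∎
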